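# A tight √n barrier for stable heuristics for nearly saturated 0/1 D-Optimality with Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 0/1 D-optimality with $n$ standard Gaussian candidate points in $\mathbb R^m$ and budget $s$, where $s/n\to\sigma\in(0,1)$ and $s-m=o(n)$. For $s=m$, an optimal design gains order $\sqrt{n\log n}$ in objective value over a random design. We prove that a heuristic gains only $O(\sqrt n)$, in probability, if resampling one random candidate changes its output in at most $n/\log^6 n$ points with high probability. This order is attained. If $o(n)$ changes are allowed, the heuristic still obtains a vanishing fraction of the optimal gain. This covers rounding the natural relaxation and then running any local search with bounded exchange size and a fixed positive improvement tolerance.

## 1 Introduction

Let the rows of $A\in\mathbb R^{n\times m}$ be candidate points, indexed by $N:=\{1,\dots,n\}$, and let $m\le s\le n$. A *design* is an $s$-subset of $N$. The 0/1 D-Optimality problem is
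$$
\mathrm z:=\max\{\operatorname{ldet}(A_S^\top A_S)\,:\,S\subseteq N,\ |S|=s\}. \tag{D-Opt(0/1)}
$$

Ponte, Fampa and Lee [17] solve this problem by branch-and-bound (B&B). Their upper bounds come from the natural relaxation and the $\Gamma$-relaxation, and their lower bounds come from rounding and exchange-based local search. Their main binary test set has Gaussian $A$, with $s=m$ about $n/4$, $n/2$ or $3n/4$. They close by suggesting search directions of higher rank as a way to strengthen the local search. We determine how much this, and a far wider class of heuristics, can achieve on large instances of that kind.

Throughout, $n\to\infty$, and we assume that
$$
A \text{ has independent } \mathcal N(0,1) \text{ entries},\qquad s/n\to\sigma\in(0,1),\qquad s-m=o(n). \tag{G}
$$
A fixed design has expected determinant $s!/(s-m)!$, so we define the *gain* of $S$ by
$$
a(S):=\operatorname{ldet}(A_S^\top A_S)-\log\frac{s!}{(s-m)!},\qquad a^*:=\max_S a(S).
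$$
A design chosen without looking at $A$ has $|a(S)|=O_P(\log n)$. We put
$$
H:=\log\tbinom ns=\Theta(n),\qquad \kappa:=\max\{\lceil\sqrt n\,\rceil,\,s-m\},\qquad L:=\log(n/\kappa)\to\infty .
$$

Suppose that one random row of $A$ is resampled. We call a heuristic *stable* if, with high probability, its output changes in at most $n/\log^6 n$ points. We call it *weakly stable* if the same holds with $o(n)$ points. Running time is unrestricted. Under (G), we establish the following.

- The optimal gain is $a^*=(2+o_P(1))\sqrt{HL}$. For $s=m$, this is $(1+o_P(1))\sqrt{2H\log n}$ (Thm. 5).
- Every stable heuristic gains at most $O_P(\sqrt n)$, and every weakly stable one gains at most $o_P(a^*)$ (Thm. 9 and Cor. 10). This is our main result.
- Selecting the $s$ longest rows is stable and gains order $\sqrt n$, so the first of these bounds is tight (Prop. 12).
- Rounding the natural relaxation (or, for $s=m$, the $\Gamma$-relaxation) and then applying local search is weakly stable. This holds for every pivoting rule, every fixed bound on the rank of the directions, and every fixed positive improvement tolerance (Cor. 15). From a start chosen independently of $A$, such a search gains only $O(\log^2 n)$ (Thm. 16).

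As in [17], we measure differences of objective values. All of the gains above are $o(m)$, so they disappear on taking the $m$-th root of the determinant.

Worst-case guarantees for rounding and local search appear in [16], [15] and [12]. For $s=m$, those that apply allow a loss of order at least $m$, and so they say nothing at our scale. Work following [17], such as [18] and [2], concentrates on upper bounds. Short local-search paths on random matrices were observed numerically in [3]. For Gaussian data, [5] and [19] study extreme eigenvalues and singular values of submatrices, and [21] computes the exponential order of the moments of the minors of a random orthonormal frame. We know of no earlier barrier for stable algorithms for the determinant objective.

The closest algorithmic work is [8], on submatrices with large average entry, where the best algorithm given misses the optimum by a constant factor. Like [8], we follow the overlap-gap approach of [9], which excludes certain configurations of good solutions. Configurations of many solutions are used in [20] and [7], and hierarchical ones are used against Lipschitz algorithms in [10]. We borrow the positive-correlation step in the proof of Thm. 9 from [11], and the combination of a second moment with concentration from [6]. Our guiding picture of independent scales is that of the continuous random energy model; see [1]. The main new ingredients are a uniform decorrelation estimate for determinants (Lem. 3) and the extraction of a hierarchical configuration from a single path of designs (Thm. 7).

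**Organization.** In §2, we split the gain into scales and collect the estimates that we need. In §3, we find the optimal value. In §4, we prove the barrier and its tightness. In §5, we apply it to rounding and local search. Two proofs are deferred to the Appendix.

**Notation.** $A_S$ is the submatrix of $A$ with row indices $S$. The distance between designs is $d(S,S'):=|S\setminus S'|$, and $\mathcal B(S,r)$ is the set of designs within distance $r$ of $S$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\mathbf e$ for an all-ones vector. "Whp" means with probability tending to one, and $O_P$, $o_P$ denote orders in probability. Constants may depend on $\sigma$ and on any parameters declared fixed.

## 2 The column decomposition and its properties

We use three standard facts. Here $g$ is a standard Gaussian vector and $u>0$.

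- **(F1)** [14] If $f$ is 1-Lipschitz and $\bar f$ is the mean or a median of $f(g)$, then each of the events $f(g)\ge \bar f+u$ and $f(g)\le \bar f-u$ has probability at most $e^{-u^2/2}$.
- **(F2)** [4, Thm. II.13] For a $p\times q$ standard Gaussian matrix with $p\le q$, each of the events $\sigma_{\max}\ge\sqrt q+\sqrt p+u$ and $\sigma_{\min}\le\sqrt q-\sqrt p-u$ has probability at most $e^{-u^2/2}$.
- **(F3)** [13, proof of Lem. 1] If $Q\succeq0$ and $0\le 2\theta\|Q\|<1$, then
$$\log\mathbb E\exp\big(\theta(g^\top Qg-\operatorname{tr}Q)\big)\le\frac{\theta^2\|Q\|_F^2}{1-2\theta\|Q\|}.$$

For $0<2r\le n$, counting symmetric differences gives $|\mathcal B(S,r)|\le(en/2r)^{2r}$. Because $1+\log y\le2\sqrt y$, and there are at most $2^n$ designs, we have
$$
|\mathcal B(S,r)|\le \exp(3\sqrt{nr})\quad\text{for all } r>0. \tag{1}
$$

For $s-m<k\le s$, let $g_k\in\mathbb R^n$ be column $s-k+1$ of $A$. We reveal the columns in order of *decreasing* $k$, and we let $\mathcal F_k$ be generated by the $g_j$ with $j>k$. Let $\Pi_k(S)$ be the orthogonal projector onto
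$$
\{y\in\mathbb R^n\,:\,\operatorname{supp}(y)\subseteq S,\ \ y^\top g_j=0\text{ for all }j>k\}.
$$
It is $\mathcal F_k$-measurable, and it has rank $k$ almost surely. Gram–Schmidt on the columns of $A_S$ gives
$$
a(S)=\sum_{s-m<k\le s}Y_k(S),\qquad Y_k(S):=\log\big(\|\Pi_k(S)g_k\|^2/k\big).
$$
We write $a_{p,q}(S)$ for the part of this sum with $p<k\le q$.

Given $\mathcal F_k$, the variable $Y_k(S)$ has the law of $Y_k:=\log(\chi^2_k/k)$. So the terms are independent for fixed $S$. We have
$$
\mathbb Ee^{\theta Y_k}=\prod_{i=0}^{\theta-1}(1+2i/k)\le \min\{e^{\theta^2/k},(1+2\theta/k)^\theta\},\qquad\theta=1,2,\dots, \tag{2}
$$
$$
\log\mathbb Ee^{\theta Y_k}\le 10\,\theta(\theta-1)/k,\qquad -k/4\le\theta\le0. \tag{3}
$$
To see (3), note that its left side vanishes at $\theta=0$ and $\theta=1$. Its second derivative is the trigamma function at $k/2+\theta$, which is at most $4/k+16/k^2\le20/k$ for $\theta\ge-k/4$.

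**Lemma 1.** *Let $Q_k\succeq0$ be $\mathcal F_k$-measurable, with $\|Q_k\|\le b$ and $\sum_k\|Q_k\|_F^2\le v$ for constants $b,v>0$. For $x>0$,*
$$
\mathbb P\Big(\sum_k(g_k^\top Q_kg_k-\operatorname{tr}Q_k)>2\sqrt{vx}+2bx\Big)\le e^{-x}.
$$

*Proof.* Apply (F3) conditionally, one column at a time, with $\theta:=\sqrt x/(\sqrt v+2b\sqrt x)$. Then use Markov's inequality. □

**Lemma 2.**

*(a) For independent $Y_k$, any $J\subseteq N$ and $t>0$, we have $\mathbb P(\sum_{k\in J}Y_k\le-t)\le(en)^4e^{-t/4}$.*

*(b) For $K\ge1$, with probability at least $1-e^{-Kn}$, every design has $a_{0,\kappa}(S)\le(K+10)\sqrt n$.*

*(c) For an integer $1\le p<n$ and $x>0$, with probability at least $1-e^{H-x}$, every design has $a_{p,n}(S)\le2\sqrt{x\log(n/p)}+2x/p$.*

*Proof.* For (a), use (3) with $\theta=-1/4$.

For (b), the sum is empty unless $\kappa=\lceil\sqrt n\,\rceil$. In that case, (2) gives
$$
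\mathbb Ee^{\kappa a_{0,\kappa}(S)}\le\prod_{k\le\kappa}(1+2\kappa/k)^\kappa=\tbinom{3\kappa}{\kappa}^\kappa\le8^{4n}.
$$
Markov's inequality and a union bound over at most $2^n$ designs give the claim.

For (c), use $\log y\le y-1$ and Lem. 1 with $Q_k:=\Pi_k(S)/k$ for $k>p$. Then take a union bound over the $e^H$ designs. □

The next lemma says that distant designs have nearly orthogonal projectors at all scales $k$ well below their distance. Its proof is in the Appendix.

**Lemma 3.** *Assume (G). For every $K\ge1$ there is $C_0$ such that, for large $n$, the following holds with probability at least $1-e^{-Kn}$. For all designs with $d:=d(S,S')\ge n^{3/4}$ and all $k$ with $\kappa<k\le d/2$,*
$$
\operatorname{tr}\big(\Pi_k(S)\Pi_k(S')\big)\le C_0\,(n/d)^4\,k^2/n .
$$

## 3 The optimal value

To find a design with large gain, we start with a large family of mutually distant designs. As each column is revealed, we keep only the members that it favors most. The following lemma analyzes one such step.

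**Lemma 4.** *Let $0<\rho\le1/64$, $k\ge2$, $0\le\tau\le\rho\sqrt k$ and $M\ge e^{(\tau+3)^2}$. Let $\Pi_1,\dots,\Pi_M$ be rank-$k$ orthogonal projectors with $\operatorname{tr}(\Pi_i\Pi_j)\le\rho k$ for $i\ne j$. Let $q(g)$ be the $\lceil Me^{-(\tau+3)^2}\rceil$-th largest of the numbers $\|\Pi_ig\|$. Then $q$ is 1-Lipschitz, and*
$$
\mathbb E\,q(g)\ge\sqrt k+(1-7\sqrt\rho)\,\tau-5/\sqrt\rho .
$$

*Proof.* An order statistic of 1-Lipschitz functions is 1-Lipschitz.

The density $f$ of $\chi_k$ has mode $x_0=\sqrt{k-1}\ge\sqrt k-1$. We have $(\log f)''\le-1$ everywhere, so $f(x_0)\ge(2\pi)^{-1/2}$. We also have $(\log f)''\ge-2$ to the right of $x_0$. Integrating over $[x_0+\tau+1,\,x_0+\tau+2]$ gives
$$
\mathbb P(\|\Pi_ig\|\ge\sqrt k+\tau)\ge(2\pi)^{-1/2}e^{-(\tau+2)^2}\ge2e^{-(\tau+3)^2}.
$$
If this event occurs for both $i$ and $j\neq i$, then $Q:=\Pi_i+\Pi_j$ satisfies $g^\top Qg-\operatorname{tr}Q\ge4\tau\sqrt k$. By (F3) with $\theta=\tau/\sqrt k$, the probability of that is at most
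$$
\exp\Big(-4\tau^2+\frac{2(1+\rho)\tau^2}{1-4\rho}\Big)\le\exp(-2\tau^2+20\rho\tau^2).
$$
Let $X$ count the indices for which the event occurs, and put $\beta:=20\rho\tau^2+12\tau+18$. Then $\mathbb EX\ge2$ and $\mathbb EX^2/(\mathbb EX)^2\le\frac12+\frac14e^\beta\le\frac12e^\beta$. By the Paley–Zygmund inequality,
$$
\mathbb P(q\ge\sqrt k+\tau)\ge\mathbb P(X\ge\tfrac12\mathbb EX)\ge\tfrac12e^{-\beta}.
$$
If $u:=\sqrt k+\tau-\mathbb Eq$ is positive, then (F1) gives $u^2\le2\beta+2\log2\le49\rho\tau^2+25/\rho$. Here we used $24\tau\le9\rho\tau^2+16/\rho$. The result follows. □

**Theorem 5.** *Under (G), we have $a^*=(2+o_P(1))\sqrt{HL}$.*

*Proof.* The upper bound follows from Lem. 2(b), together with Lem. 2(c) for $p=\kappa$ and $x=H+\log n$.

For the lower bound, fix $\rho\in(0,1/64]$, and let $C_0$ be given by Lem. 3 for $K=1$. Fix $\varepsilon\in(0,\sigma)$ and then $\eta\in(0,\varepsilon/2]$ so that, for large $n$,
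$$
3\sqrt\varepsilon\,n\le\rho H,\qquad 9\eta n\le\rho H,\qquad C_0\eta\le\rho\varepsilon^4 .
$$
Put $k_0:=\lfloor\eta n\rfloor$, $\theta:=\sqrt{(1-3\rho)H/L}$ and $\tau_k:=\theta/\sqrt k$. Because $\theta=o(\sqrt n)$, we have $\tau_k\le\rho\sqrt k$ for all $k>\kappa$.

By (1), a greedy choice yields at least $e^{(1-\rho)H}$ designs at pairwise distances greater than $\varepsilon n$. Keep the half with the largest values of $a_{k_0,n}$. By Lem. 2(a) and Markov's inequality, whp all of these have $a_{k_0,n}\ge-\sqrt n$.

Now let $k$ run from $k_0$ down to $\kappa+1$. Of the $M$ current designs, keep the $\lceil Me^{-(\tau_k+3)^2}\rceil$ with the largest $\|\Pi_k(S)g_k\|$. Let $q_k$ be the least value kept. We have
$$
\sum_{\kappa<k\le k_0}(\tau_k+3)^2\le\theta^2L+12\theta\sqrt n+9\eta n\le(1-2\rho)H+o(n),
$$
so $M\ge e^{(\tau_k+3)^2}$ at every step.

The current family is $\mathcal F_k$-measurable. On the event of Lem. 3, its projectors satisfy the hypothesis of Lem. 4. Hence $q_k\ge\sqrt k+w_k$, where
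$$
w_k:=(1-7\sqrt\rho)\tau_k-5/\sqrt\rho-\xi_k,\qquad \xi_k:=\big(\mathbb E[q_k\mid\mathcal F_k]-q_k\big)_+ .
$$
By (F1), $\mathbb E\xi_k^2\le2$, and whp $\max_k\xi_k\le\log n$. So whp $|w_k|\le\sqrt k/2$ for all $k$. Every surviving design then has
$$
Y_k(S)\ge2\log(1+w_k/\sqrt k)\ge2w_k/\sqrt k-2w_k^2/k .
$$
The sums $\sum_k(5/\sqrt\rho+\xi_k)/\sqrt k$ and $\sum_kw_k^2/k$ have expectation $O(\sqrt n)$, and $\sum_k\tau_k/\sqrt k=\theta(L-O(1))$. Therefore
$$
a_{\kappa,k_0}(S)\ge2(1-7\sqrt\rho)\sqrt{(1-3\rho)HL}-O_P(\sqrt n).
$$
Select one survivor before revealing the remaining columns, if there are any. By Lem. 2(a), whp it has $a_{0,\kappa}(S)\ge-\sqrt n$. Because $\sqrt n=o(\sqrt{HL})$ and $\rho$ is arbitrarily small, the result follows. □

## 4 Stable heuristics and their limits

### 4.1 Paths of designs

Although the largest gain has order $\sqrt{nL}$, we will see that every long path with short steps passes through a design with gain $O(\sqrt n)$. The reason is that many separated designs in a small ball cannot all do well on the same range of scales.

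**Lemma 6.** *Assume (G). For every $K\ge1$ there are $C_1$ and $R_0$ such that, for large $n$, the following holds with probability at least $1-e^{-Kn}$. Let $R,p$ be any integers with $R_0\le R\le\log^2n$ and $\kappa\le p\le n/R^{14}$. Let $S_1,\dots,S_R$ be any designs that lie in a common ball of radius $6n/R^2$ and have pairwise distances at least $n/R^3$. Then*
$$
\min_i\,a_{p,\,n/R^{14}}(S_i)\le C_1\Big(\sqrt{n\log(n/p)/R}+n/p\Big).
$$

*Proof.* Take $C_0$ from Lem. 3 for $K+1$, and put $R_0:=\max\{2,C_0\}$. Fix $R$, $p$ and the designs. For $p<k\le n/R^{14}$, let
$$
Q_k:=\frac1{Rk}\sum_{i=1}^R\Pi_k(S_i).
$$
Then $\operatorname{tr}Q_k=1$, $\|Q_k\|\le1/p$, and $\frac1R\sum_iY_k(S_i)\le g_k^\top Q_kg_k-1$. On the event of Lem. 3, for $i\ne j$,
$$
\operatorname{tr}(\Pi_k(S_i)\Pi_k(S_j))\le C_0R^{12}k^2/n\le k/R,
$$
and so $\|Q_k\|_F^2\le2/(Rk)$.

Replace $Q_k$ by $0$ whenever this last inequality fails. The replacement is $\mathcal F_k$-measurable, and it never takes place on the event of Lem. 3. Now apply Lem. 1 with $v=2\log(n/p)/R$, $b=1/p$ and $x=(K+10)n$. This bounds the average over $i$, and hence the minimum, outside a further event of probability $e^{-(K+10)n}$.

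By (1), there are at most $n^22^ne^{3\sqrt6\,n}\le e^{9n}$ choices of $R$, $p$, the ball and the designs. A union bound completes the proof. □

For $1\le\Delta\le n$, define
$$
\Psi(\Delta):=\sqrt n\,\Big(1+(\Delta/n)^{1/12}\sqrt L\Big).
$$
We have $\Psi(\Delta)\le2\sqrt n$ when $\Delta\le n/\log^6n$, and $\Psi(\Delta)=o(\sqrt{nL})$ when $\Delta=o(n)$.

**Theorem 7.** *Assume (G). For every $c\in(0,1)$ and $K\ge1$ there is $C$ such that, for large $n$, the following holds with probability at least $1-e^{-Kn}$. For every $\Delta\in[1,n]$ and every sequence of designs $S_0,\dots,S_T$ with $d(S_{t-1},S_t)\le\Delta$ for all $t$ and $d(S_0,S_T)\ge cn$,*
$$
\min_t\,a(S_t)\le C\,\Psi(\Delta).
$$

*Proof.* Increasing a smaller $\Delta$ to $n/\log^6n$ at most doubles $\Psi(\Delta)$. So we may assume that $\Delta\ge n/\log^6n$.

Take $C_1,R_0$ from Lem. 6 for $K+1$. Fix an integer $R_1\ge\max\{R_0,6,\sqrt{12/c}\}$. Put $d_0:=cn/2$ and, for $j\ge1$,
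$$
R_{j+1}:=R_j^2,\qquad d_j:=n/R_j^3,\qquad k_j:=\max\{\kappa,\lfloor n/R_j^{14}\rfloor\}.
$$
Then $6R_jd_j\le d_{j-1}$ for all $j\ge1$.

We work on four events: those of Lem. 6 and Lem. 2(b) for $K+1$, and those of Lem. 2(c) for $x=(K+2)n$ and $p\in\{\kappa,k_1\}$. Their intersection has probability at least $1-e^{-Kn}$. On it, every design satisfies
$$
a(S)\le O(\sqrt{nL}),\qquad a_{0,\kappa}(S)+a_{k_1,n}(S)\le O(\sqrt n). \tag{4}
$$
If $\Delta>d_1$, the first inequality proves the theorem. Otherwise, let $J$ be the largest index with $d_J\ge\Delta$. Then
$$
(n/\Delta)^{1/6}<R_J\le\log^2n .
$$
Put $p_j:=k_{j+1}$ for $j<J$, and $p_J:=\kappa$. The intervals $(p_j,k_j]$ partition $(\kappa,k_1]$. Define
$$
\beta_j:=C_1\Big(\sqrt{n\log(n/p_j)/R_j}+n/p_j\Big).
$$

*Claim.* There are members $Z_0:=S_0,Z_1,\dots,Z_J$ of the sequence such that, for $1\le j\le J$, we have $\mathcal B(Z_j,d_j)\subseteq\mathcal B(Z_{j-1},d_{j-1})$, and every $S\in\mathcal B(Z_j,d_j)$ has $a_{p_j,k_j}(S)\le\beta_j$.

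Suppose that $Z_{j-1}$ has been found. One end of the sequence is at distance at least $d_0\ge6R_jd_j$ from it. Walk along the sequence from $Z_{j-1}$ toward that end. Each step has length at most $d_j$, so we meet designs $U_1,\dots,U_{R_j}$ with
$$
4i\,d_j\le d(Z_{j-1},U_i)\le(4i+1)\,d_j .
$$
The balls $\mathcal B(U_i,d_j)$ are at pairwise distances at least $d_j$. They all lie within distance $6R_jd_j=6n/R_j^2\le d_{j-1}$ of $Z_{j-1}$. If each of them contained a design with $a_{p_j,k_j}>\beta_j$, then $p_j<k_j=\lfloor n/R_j^{14}\rfloor$, and those designs would contradict Lem. 6. So one of the balls contains no such design, and we let $Z_j$ be its center. This proves the claim.

The design $Z_J$ lies in all of the chosen balls. By (4),
$$
a(Z_J)\le O(\sqrt n)+\sum_{j=1}^J\beta_j .
$$
For $j<J$, we have $n/p_j\le2R_j^{28}\le2\log^{28}n$. Because $J\le\log^2 n$ and $R_j$ grows doubly exponentially,
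$$
\sum_{j<J}\beta_j\le C_1\sqrt n\sum_{j\ge1}\sqrt{29\log (R_j)/R_j}+2C_1\log^{30}n=O(\sqrt n).
$$
Finally, $\beta_J\le C_1(\sqrt{nL/R_J}+\sqrt n)\le C_1\Psi(\Delta)$. □

### 4.2 The barrier

**Definition 8.** A *heuristic* is a measurable map $F$ from matrices to designs, which may also depend on a random seed independent of $A$. Let $A'$ be obtained from $A$ by replacing a uniformly random row with an independent Gaussian row. Use the same seed for $A$ and $A'$, and put $D_F:=d(F(A),F(A'))$. The heuristic is *stable* if $D_F\le n/\log^6n$ whp. It is *weakly stable* if $D_F=o_P(n)$.

**Theorem 9.** *Assume (G). For every $\varepsilon\in(0,1)$ there is $C$ such that, for large $n$, every heuristic $F$ and every $\Delta\in[1,n]$ satisfy*
$$
\mathbb P(D_F>\Delta)\ \ge\ (s/n)^2\,\mathbb P\big(a(F(A))>C\,\Psi(\Delta)\big)^2-\varepsilon .
$$

*Proof.* By conditioning on the seed and using Jensen's inequality, we may assume that $F$ is deterministic. We choose $C$ below. Put $p:=\mathbb P(a(F(A))>C\Psi(\Delta))$, and let $\mathcal G_i$ be the set of matrices with $a(F(A))>C\Psi(\Delta)$ and $i\in F(A)$.

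Call a resampling of row $i$, from $A$ to $A'$, *good* if $A,A'\in\mathcal G_i$ and $D_F\le\Delta$. Let $q$ be the probability of a good resampling. Given $i$ and the other rows, $A$ and $A'$ are independent and identically distributed. Also, $\sum_i\mathbb P(\mathcal G_i)=sp$. So Jensen's inequality gives
$$
q\ge(sp/n)^2-\mathbb P(D_F>\Delta).
$$
It remains to show that $q\le\varepsilon$.

Perform $2n$ successive resamplings, with independent uniform indices $i_1,\dots,i_{2n}$, to obtain $A^0,\dots,A^{2n}$. The operator $(\mathcal Tf)(A):=\mathbb E[\mathbf 1_{\rm good}f(A')\mid A]$ is bounded and self-adjoint on Gaussian $L^2$. By the spectral theorem and Jensen's inequality,
$$
\mathbb P(\text{all }2n\text{ steps are good})=\langle1,\mathcal T^{2n}1\rangle\ge\langle1,\mathcal T1\rangle^{2n}=q^{2n}. \tag{5}
$$

The rows of $A^0$ and the $2n$ new rows form a $3n\times m$ Gaussian matrix. With budget $s$, it satisfies (G) with limit $\sigma/3$, and its value of $L$ is at most $L+\log3$. The rows selected by $F(A^t)$ form a design $S_t$ for this matrix, with the same gain. If all steps are good, then every $S_t$ has gain greater than $C\Psi(\Delta)$, and $d(S_{t-1},S_t)\le\Delta+1$.

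Put $c:=\varepsilon^2/16$, and choose $K\ge1$ with $e^{-3K}\le\varepsilon^2/4$. We split the event in (5) into two cases.

*Some $S_t$ has $d(S_0,S_t)\ge cn$.* Apply Thm. 7 to the large matrix, with parameters $c/3$ and $K$. For a suitable $C$, independent of $F$ and $\Delta$, this case has probability at most $e^{-3Kn}$.

*Every $S_t$ has $d(S_0,S_t)<cn$.* A good step discards a row of $S_{t-1}$, and that row never returns. Because $d(S_0,S_{2n})<cn$, fewer than $cn$ discarded rows belong to $S_0$. So in at least $n$ steps, $i_t$ is the position of a row of $S_{t-1}\setminus S_0$. There are fewer than $cn$ such positions, and they are determined before $i_t$ is drawn. Hence this case has probability at most $\binom{2n}{n}c^n\le(4c)^n$.

Thus $q^{2n}\le2(\varepsilon^2/4)^n\le\varepsilon^{2n}$. □

**Corollary 10.** *Assume (G). A stable heuristic has $a(F(A))\le O_P(\sqrt n)$. A weakly stable heuristic has $a(F(A))\le o_P(1)\,a^*$.*

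*Proof.* Apply Thm. 9 with arbitrarily small $\varepsilon$. In the first case, take $\Delta=n/\log^6n$. In the second, take $\Delta=o(n)$ with $\mathbb P(D_F>\Delta)\to0$, and use Thm. 5. □

**Remark 11.** Weak stability includes randomized rounding of polynomials of degree $D=o(n)$. Let $f(A)\in\mathbb R^n$ be such a polynomial, with $\mathbb E\|f(A)\|^2=O(n)$. Suppose that $F(A)$ differs in $o_P(n)$ points from $\{i:f_i(A)\ge\omega_i\}$, where the seeds $\omega_i$ are independent and uniform on $[0,1]$. Each Hermite monomial of $f$ involves at most $D$ rows, so $\mathbb E\|f(A)-f(A')\|^2\le2(D/n)\mathbb E\|f(A)\|^2=o(n)$. By Cauchy–Schwarz, the expected number of coordinates rounded differently is $o(n)$.

### 4.3 A matching heuristic

**Proposition 12.** *Assume (G), and let $F$ select the $s$ longest rows of $A$. Then $D_F\le1$, and there is $c>0$ such that $a(F(A))\ge c\sqrt n$ whp.*

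*Proof.* The first claim is immediate. Let $r_1\ge\dots\ge r_s$ be the squared lengths of the selected rows, and let $r'_1\ge\dots\ge r'_s$ be those of the first $s$ rows. Then $r_i\ge r_i'$ for all $i$.

Put $\beta:=(1+\sigma)/2>\sigma$, and let $\Phi$ be the standard normal distribution function. By the central limit theorem and the law of large numbers,
$$
\frac{r_s-m}{\sqrt{2m}}\to\Phi^{-1}(1-\sigma),\qquad\frac{r'_{\lceil\beta s\rceil}-m}{\sqrt{2m}}\to\Phi^{-1}(1-\beta)
$$
in probability. So there is $c'>0$ such that whp $r_i/r_i'\ge1+c'/\sqrt n$ for all $i\ge\beta s$.

The directions of the rows are independent, uniform, and independent of the lengths. We may therefore realize the laws of both determinants using the same directions $u_1,\dots,u_s$. By the Cauchy–Binet formula, the first determinant is
$$\sum_{|B|=m}\det(u_i:i\in B)^2\prod_{i\in B}r_i,$$
and the second has $r_i'$ in place of $r_i$. Each $B$ contains at least $(1-\beta)s-(s-m)=\Omega(n)$ indices $i\ge\beta s$. So the ratio of the determinants is $e^{\Omega(\sqrt n)}$ whp. By Lem. 2(a), the first $s$ rows have gain at least $-\log^2n$ whp. □

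## 5 Local-search heuristics

### 5.1 Initial solutions

The natural relaxation maximizes $\operatorname{ldet}(A^\top\operatorname{Diag}(x)A)$ over $x\in[0,1]^n$ with $\mathbf e^\top x=s$. For $s=m$, the $\Gamma$-relaxation of [17] maximizes $\operatorname{ldet}(W^\top\operatorname{Diag}(\mathbf e-x)W)$, plus a constant, over the same set. Here the columns of $W$ are an orthonormal basis of $\ker A^\top$. In the 0/1 case, the procedure Round$(\hat x)$ of [17] selects the $s$ largest coordinates of $\hat x$. The *leverages* are the diagonal entries of $A(A^\top A)^{-1}A^\top$.

**Proposition 13.** *Under (G), each of the following heuristics is weakly stable:*

*(a) selecting the $s$ rows of largest leverage;*

*(b) Round$(\hat x)$, with $\hat x$ optimal for the natural relaxation;*

*(c) for $s=m$, Round$(\hat x)$, with $\hat x$ optimal for the $\Gamma$-relaxation.*

The proof is in the Appendix.

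### 5.2 Local-search procedures and directions

For an integer $r\ge1$ and $\delta>0$, an *$(r,\delta)$-search* is a sequence of designs in which each move exchanges at most $r$ points and raises the objective by at least $\delta$. The rule for choosing the moves is arbitrary.

The procedures FI, FI$^+$ and BI of [17], run with improvement tolerance $\delta$, are $(1,\delta)$-searches. A direction with at most $2r$ nonzero components exchanges at most $r$ points, whatever feasible step size is used. The tolerance is our assumption: the description in [17] accepts any increase.

**Theorem 14.** *Assume (G), and fix $r$, $\delta>0$ and $\eta\in(0,1)$. Whp, every $(r,\delta)$-search, from every initial design, stays within distance $\eta n$ of its start.*

*Proof.* Put $\gamma:=\eta\delta/(4r)$, and call a design *poor* if its gain is less than $-\gamma n$. By Thm. 5, whp $a^*\le\gamma n$. So once a search reaches a design that is not poor, it travels a further distance of at most $2r\gamma n/\delta=\eta n/2$. It therefore suffices to show that whp no sequence of poor designs, with steps of length at most $r$, reaches distance $\eta n/3$ from its start.

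Put $R:=\lceil24/\gamma\rceil$ and $d:=\lfloor\varepsilon n\rfloor$, where $\varepsilon\in(0,\sigma)$ is fixed with $2R\varepsilon\le\eta/3$ and $3R\sqrt{2R\varepsilon}\le1-\log2$. Suppose that such a sequence exists, with start $U_0$. For $l=1,\dots,R$, let $U_l$ be its first member with at least $d$ points outside $U_0\cup\dots\cup U_{l-1}$. This member has at most $d+r\le2d$ such points, and it exists because $2Rd\le\eta n/3$. All of the $U_l$ lie in $\mathcal B(U_0,2Rd)$. By (1), there are at most $e^n$ possible tuples $(U_0,\dots,U_R)$.

Fix a tuple. Choose $D_l\subseteq U_l$ consisting of $d$ points outside the earlier designs, and choose $E_l\subseteq U_l\setminus D_l$ of size $m-d$. Dropping rows does not increase the determinant. So Gram–Schmidt on the rows of $E_l$, followed by those of $D_l$, gives
$$
a(U_l)\ge X(E_l)+X_l-\log\tbinom sm .
$$
Here $X(E):=\operatorname{ldet}(A_EA_E^\top)-\log(m!/d!)$ has the law of $\sum_{d<k\le m}Y_k$. Given all rows outside $D_l$, the variable $X_l$ has the law of $\sum_{k\le d}Y_k$. In particular, $X_1,\dots,X_R$ are independent.

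By (3) with $\theta=-\sqrt n$, we have $\mathbb P(X(E)\le-\gamma n/4)\le\exp(O(n)-\gamma n^{3/2}/4)$. So whp $X(E)>-\gamma n/4$ for all $(m-d)$-subsets $E$ at once. Also, $\log\binom sm=o(n)$. On this event, a poor $U_l$ has $X_l\le-\gamma n/2$. By Lem. 2(a), this inequality holds for all $l$ with probability at most $((en)^4e^{-\gamma n/8})^R\le e^{-2n}$. A union bound over the tuples completes the proof. □

**Corollary 15.** *Assume (G), and fix $r$ and $\delta>0$. A weakly stable heuristic, such as any in Prop. 13, followed by any $(r,\delta)$-search, is weakly stable. Its output $S$ satisfies*
$$
\mathrm z-\operatorname{ldet}(A_S^\top A_S)\ge(2-o_P(1))\sqrt{HL}.
$$

*Proof.* Apply Thm. 14 to $A$ and to $A'$, and use the triangle inequality. Then apply Cor. 10 and Thm. 5. □

For a start that ignores the data, we get a much stronger bound, and $r$ and $\delta$ may vary with $n$.

**Theorem 16.** *Assume (G), let $S_0$ be independent of $A$, and put $\ell:=\log(en)$. Whp, for all $r\ge1$ and $\delta\in(0,1]$, every $(r,\delta)$-search from $S_0$ makes at most $256\,r\ell^2/\delta^2$ moves and ends with gain at most $128\,r\ell^2/\delta$.*

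*Proof.* Let $j\ge1$ be an integer. By (2) with $\theta=\lceil\sqrt j\,\rceil$, a fixed design has gain greater than $8\sqrt j\,\ell$ with probability at most $e^{-4j\ell}$. We have $|\mathcal B(S_0,j)|\le n^{2j}$. So whp, for every $j$, all designs in $\mathcal B(S_0,j)$ have gain at most $8\sqrt j\,\ell$.

By Lem. 2(a), whp $a(S_0)\ge-\ell^2$. After $t\ge1$ moves, we therefore have $\delta t-\ell^2\le a(S_t)\le8\sqrt{rt}\,\ell$. Both bounds follow. □

In particular, when $r/\delta=o(\sqrt n/\log^2n)$, such a search does worse whp than selecting the longest rows.

## 6 Conclusion

On large Gaussian instances with $s=m$ proportional to $n$, there are three distinct levels of gain. Local search with fixed rank and tolerance, from a data-independent start, gains $O(\log^2n)$. The best stable heuristics gain order $\sqrt n$. The optimum gains order $\sqrt{n\log n}$. With a fixed tolerance and a weakly stable start, directions of any fixed rank recover only a vanishing fraction of the optimal gain. A heuristic that does better must, with non-vanishing probability, change a constant fraction of its design when a single candidate is replaced.

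These statements are asymptotic, and $\sqrt{\log n}$ grows slowly, so they do not predict behavior at the sizes solved in [17]. They also do not bound the incumbents found deep in a B&B tree. We leave open whether Cor. 15 holds for FI, FI$^+$ and BI with zero tolerance, and whether an unstable polynomial-time heuristic can gain more than order $\sqrt n$.

## Appendix

*Proof (of Lem. 3).* Fix $S,S',k$. We may assume that $S\cap S'\ne\emptyset$, because otherwise the trace is zero. Restrict $A$ to its first $s-k$ columns, and let $B,E,E'$ be the row blocks indexed by $S\cap S'$, $S\setminus S'$ and $S'\setminus S$.

The $(s-d)\times(s-k)$ matrix $B$ has full row rank almost surely. Condition on it. Let the columns of $O_1$ and $O_2$ be orthonormal bases of its row space and its kernel. A vector $(y_0,y_1,0)$ supported on $S$ is in the range of $\Pi_k(S)$ exactly when $B^\top y_0+E^\top y_1=0$, that is, when
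$$
(EO_2)^\top y_1=0,\qquad y_0=-(BO_1)^{-\top}(EO_1)^\top y_1 .
$$
Let $Z\in\mathbb R^{d\times k}$ be an orthonormal basis of $\ker(EO_2)^\top$, chosen as a function of $EO_2$. Because $EO_1$ and $EO_2$ are independent, $G:=(EO_1)^\top Z$ is standard Gaussian. Define $Z',G'$ in the same way from $E'$. Then $B,G,G'$ are independent.

Omitting the coordinates outside $S\cup S'$, the ranges of the two projectors have bases
$$
X=\begin{pmatrix}-(BO_1)^{-\top}G\\Z\\0\end{pmatrix},\qquad X'=\begin{pmatrix}-(BO_1)^{-\top}G'\\0\\Z'\end{pmatrix}.
$$
We have $X^\top X\succeq I$, $X'^\top X'\succeq I$ and $X^\top X'=G^\top DG'$. Here $D:=(O_1^\top B^\top BO_1)^{-1}$ has eigenvalues $\sigma_i(B)^{-2}$.

The trace in the lemma is the sum of the squared singular values of $(X^\top X)^{-1/2}X^\top X'(X'^\top X')^{-1/2}$. The $i$-th of these singular values is at most $\min\{1,\sigma_i(G^\top DG')\}$. Put $t:=d/(8\sqrt n)$, and write $D=D_1+D_2$, where $D_1$ is the spectral part with $\sigma_i(B)<t/2$. Weyl's inequality gives
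$$
\operatorname{tr}\big(\Pi_k(S)\Pi_k(S')\big)\le\operatorname{rank}D_1+\|G^\top D_2G'\|_F^2,\qquad\|D_2\|\le4/t^2 . \tag{6}
$$
Put $x:=(K+3)n$. Each of the following three bounds fails with probability at most $e^{-x}$.

First, $\operatorname{rank}D_1\le8x/t^2$. Indeed, $\sqrt{s-k}-\sqrt{s-d}\ge2t$ and $t\ge n^{1/4}/8$. So by (F2), $\sigma_{\min}(B)>t$ with probability greater than $1/2$. The function $f(B):=\big(\sum_i(t-\sigma_i(B))_+^2\big)^{1/2}$ thus has median zero. It is 1-Lipschitz, by the Hoffman–Wielandt inequality for singular values. By (F1), $f(B)^2\le2x$ except with probability $e^{-x}$, and the bound follows.

Second, $\|G\|\le2\sqrt n+\sqrt{2x}$, by (F2).

Third, $\|G^\top D_2G'\|_F^2\le\|G^\top D_2\|^2(2k^2+3x)$. Indeed, given $B$ and $G$, the left side is at most $\|G^\top D_2\|^2$ times a chi-squared variable with at most $k^2$ degrees of freedom. The tail bound for that variable follows from (F3), as in Lem. 1.

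Because $k^2\ge n$, these bounds make the right side of (6) at most
$$O(n^2/d^2)+O(n^3k^2/d^4)=O\big((n/d)^4k^2/n\big).$$
A union bound over at most $n4^n$ triples $(S,S',k)$ completes the proof. □

*Proof (of Prop. 13).* Let the columns of $U$ be an orthonormal basis of the range of $A$. Then $P:=UU^\top$ is a uniformly random rank-$m$ projector. Put $\mu:=m/n\to\sigma$ and $\lambda:=\operatorname{diag}(P)-\mu\mathbf e$, so that $\mathbf e^\top\lambda=0$.

*Entries of $P$.* A principal submatrix of $P$ of fixed order has the law of $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$. Here $W_1,W_2$ are independent Wishart matrices with $m$ and $n-m$ degrees of freedom. By the central limit theorem, the corresponding entries of $\sqrt n(P-\mu I)$, on and above the diagonal, converge to independent nondegenerate centered normal variables.

All moments of these entries are bounded. Indeed, $u^\top Pu$ is Beta$(m/2,(n-m)/2)$ for every unit vector $u$, and $2P_{ij}$ is a difference of two such variables. With exchangeability, this gives
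$$\|\lambda\|=O_P(1),\qquad \|\lambda\|_\infty\le\|\lambda\|_3=o_P(1).$$
It also shows that the empirical law of the $\sqrt n\lambda_i$ converges in probability to a nondegenerate normal law.

Let $M$ have zero diagonal and off-diagonal entries $P_{ij}^2-\mathbb EP_{12}^2$. In the expansion of $\mathbb E\operatorname{tr}M^4$, there are $O(n^3)$ terms with a repeated index, each $O(n^{-4})$. The remaining terms are all equal, and they are $o(n^{-4})$ by asymptotic independence and the moment bounds. So $\|M\|=o_P(1)$. Because $\mathbb EP_{12}^2=O(1/n)$, we obtain
$$
h^\top(P\circ P)h=(\mu^2+o_P(1))\|h\|^2,\quad\text{uniformly over }\mathbf e^\top h=0. \tag{7}
$$

*Selecting the largest coordinates.* Suppose that $\|y-\lambda\|=o_P(1)$. Then all but $o_P(n)$ coordinates of $\sqrt n\,y$ and $\sqrt n\,\lambda$ agree to within $o_P(1)$. Let $\zeta$ be the $(1-\sigma)$-quantile of the limiting normal law. That law has a continuous, strictly increasing distribution function. So the indices of the $s$ largest coordinates of $y$ differ from $\{i:\sqrt n\lambda_i>\zeta\}$ in $o_P(n)$ points. Hence $y$ and $\lambda$ select designs at distance $o_P(n)$.

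*Part (a).* By the Sherman–Morrison formula, deleting row $i$ raises the leverage of row $j$ by $P_{ij}^2/(1-P_{ii})$. We have $\mathbb E\sum_{j\ne i}P_{ij}^4=O(1/n)$, and $P_{ii}\to\sigma<1$ in probability. The matrices $A$ and $A'$ agree once the resampled row is deleted. So $\|\lambda(A)-\lambda(A')\|=o_P(1)$, and (a) follows.

*Part (b).* Write $x=(s/n)(\mathbf e+h)$ with $\mathbf e^\top h=0$. Up to a constant, the objective is the concave function $f(h):=\operatorname{ldet}(I+U^\top\operatorname{Diag}(h)U)$. The Schatten 3-norm of $U^\top\operatorname{Diag}(h)U$ is at most $\|h\|_3$. So for $\|h\|_3\le1/2$,
$$
\big|f(h)-\lambda^\top h+\tfrac12h^\top(P\circ P)h\big|\le\|h\|_3^3 .
$$
Put $h_0:=\lambda/\mu^2$, and fix a small $\varepsilon>0$. Whp every $h$ with $\mathbf e^\top h=0$ and $\|h-h_0\|\le\varepsilon$ is feasible, and it has $\|h\|_3\le\varepsilon+o_P(1)$. By (7), uniformly over those with $\|h-h_0\|=\varepsilon$,
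$$
f(h)-f(h_0)\le-\tfrac12\mu^2\varepsilon^2+\varepsilon^3+o_P(1),
$$
which is negative whp. By concavity, every maximizer $\hat h$ then lies within $\varepsilon$ of $h_0$. Therefore $\|\mu^2\hat h-\lambda\|=o_P(1)$. So Round$(\hat x)$ is within distance $o_P(n)$ of the design in (a), and (b) follows.

*Part (c).* The matrix $WW^\top=I-P$ is a uniformly random projector of rank $n-m$, with centered diagonal $-\lambda$. The argument for (b), applied to $\mathbf e-x$, gives $\|(1-\mu)(\hat x-\mu\mathbf e)-\lambda\|=o_P(1)$. So Round$(\hat x)$ is again within distance $o_P(n)$ of the design in (a). □
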